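# The Exact Trade-off between Efficiency and Tails in Stochastic Approximation with Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under multiplicative noise, Polyak–Ruppert averaging has the optimal asymptotic variance, but its error can be heavier than any Weibull distribution. Step sizes of order $1/k$ give a sub-Weibull error, but a larger variance. We determine exactly what can be achieved between these two cases for contractive stochastic approximation (SA). Over all step size sequences and all deterministic averaging weights, we find in closed form the lightest tail compatible with a given loss of efficiency. The frontier is attained by combining the last iterate with the running average. In particular, no scheme of this kind is both efficient and sub-Weibull. We then show that restarts remove the conflict. A restarted averaging method is efficient and has tail exponent $\log(L/\gamma)/\log(1/\gamma)$, where $\gamma$ is the contraction factor and $L$ is the Lipschitz constant of the noisy operator. No estimator that is given neither the contraction norm nor the confidence level has a dimension-free bound with a smaller exponent.

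## 1 Introduction

Stochastic approximation finds the fixed point $x^*$ of an operator from noisy evaluations, through the recursion
$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kF(x_k,w_{k+1}).\tag{1}$$
The reported estimate is usually a weighted average
$$y_k=\sum_{i=0}^kc_{k,i}\,x_i,\qquad \sum_{i=0}^kc_{k,i}=1.\tag{2}$$
In least squares, and in reinforcement learning with function approximation, the noise is multiplicative. The mean operator contracts by a factor $\gamma<1$, while a single sample may expand distances by a factor $L>1$.

Khodadadian and Zubeldia [10] study the entire distribution of the error of a method that is not tuned to a confidence level. They consider bounds of the form
$$\mathbb P\left(\|y_k-x^*\|_c^2>C\,\frac{\log^m(e/\delta)}{k}\right)\le\delta\qquad\text{for all }k\ge1,\ \delta\in(0,1).\tag{3}$$
The case $m=1$ is subgaussian, and any finite $m$ is sub-Weibull. They show that uniform averaging with step sizes of order $k^{-\xi}$, $\xi\in(0,1)$, violates (3) for every $m$, although this method has the optimal asymptotic variance. The last iterate with step sizes of order $1/k$ is sub-Weibull [3], but it is not efficient. Agrawal, Maguluri and Zubeldia [1, Section 2.3.4] ask for algorithms that keep the optimal variance and have better tails.

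This leaves two questions. Can a better choice of step sizes and weights give both properties? And how light can the tail be for any method?

### 1.1 Our Contributions

We answer both questions, with matching upper and lower bounds.

First, suppose that a scheme (1)–(2) has asymptotic mean-square error at most $R$ times the optimal one. We prove that its best possible exponent in (3) is
$$m^*(R)=1+\frac{2(L-1)}{2-\theta-\gamma^2/\theta},\qquad\text{where }\ \theta=\min\left\{\gamma,\ 1-\sqrt{\frac{1-\gamma^2}{R}}\right\}.$$
The lower bound allows any bounded positive step sizes, with no monotonicity, and weights of either sign. Since $m^*(1)=\infty$, the impossibility result of [10] extends to every efficient scheme.

Second, we give a restarted method that is efficient and satisfies (3), with a dimension-free constant, for every $m$ larger than
$$m_{\rm opt}=1+\frac{\log L}{\log(1/\gamma)}.$$
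This exponent is smaller than $m^*(R)$ for every $R$. The method uses one evaluation of $F$ per sample, and it does not project or clip. This answers the question of [1] for i.i.d. noise and weighted 2-norms.

Third, we prove that $m_{\rm opt}$ is optimal among all estimators that are not given the contraction norm. This includes nonlinear and randomized estimators that store every sample.

## 2 Related Work

**Tails under multiplicative noise.** Chen, Maguluri and Zubeldia [3] prove sub-Weibull bounds for the last iterate with step sizes $\alpha/(k+h)$. They also show that such bounds fail for larger polynomial step sizes. The work [1] extends this theory to Markovian noise, with an exponent that grows linearly in $\alpha$, and [10] treats uniform averaging. These lower bounds concern specific step size families and specific outputs. We borrow from them the device of conditioning on a run of expansive samples. The new task is to determine how much expansion a variance guarantee forces on an arbitrary scheme.

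**Averaging.** The efficiency of averaging is due to Ruppert [13] and to Polyak and Juditsky [12]. Finite-time versions for linear SA include [6, 11]. Nonuniform weights have also been studied, for example in [5, 14]. To our knowledge, the minimax weights for contractions were not known. Our lower bound uses a least favourable mixture and a spectral factorization, two ideas familiar from robust linear prediction [8]. Our moment bounds use the martingale inequality of [7], which was applied to linear SA in [6]. The warm-up phase in Section 5 is the batched fixed-point iteration used in phased $Q$-learning [9].

**Dependence on the confidence level.** Chandak [2] obtains a subgaussian bound under multiplicative noise, with step sizes that depend on $\delta$. In mean estimation, the distinction between one confidence level and all levels at once was developed in [4]. None of the methods considered here depends on $\delta$.

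## 3 Stochastic Approximation and Weighted Averaging

Fix $0<\gamma<1<L$. An *instance* consists of a dimension $d$, a weighted 2-norm $\|\cdot\|_c$ on $\mathbb R^d$, a starting point $x_0$, an i.i.d. sequence $\{w_k\}_{k\ge1}$, and an operator $F$ that satisfies the following assumption. We write $\bar F(x)=\mathbb E[F(x,w_1)]$.

**Assumption 3.1.** There exist finite constants $\sigma,N$ and a matrix $J$ such that, for all $x,x',w$:

1. $\|\bar F(x)-\bar F(x')\|_c\le\gamma\|x-x'\|_c$. We denote the fixed point of $\bar F$ by $x^*$.
2. $\|F(x,w)-F(x',w)\|_c\le L\|x-x'\|_c$ and $\|F(x^*,w)-x^*\|_c\le\sigma$.
3. $\|\bar F(x)-x^*-J(x-x^*)\|_c\le N\|x-x^*\|_c^2$.

The matrix $J$ is the Jacobian of $\bar F$ at $x^*$, so $\|J\|_c\le\gamma$. It is enough to check the third condition near $x^*$, because its left side is at most $2\gamma\|x-x^*\|_c$. Define
$$\varepsilon_k=F(x^*,w_k)-x^*,\qquad V_*=\mathbb E\|(I-J)^{-1}\varepsilon_1\|_c^2 .$$
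Then $V_*/k$ is the asymptotic mean-square error of Polyak–Ruppert averaging.

**Definition 3.2.** Consider a method that outputs $y_k$ after $k$ samples.

- Its *variance ratio* is the supremum of $\limsup_{k}k\,\mathbb E\|y_k-x^*\|_c^2/V_*$ over all instances with $V_*>0$. The method is *efficient* if this ratio is $1$.
- Its *tail exponent* is the infimum of all $m$ such that (3) holds on every instance, with a constant $C$ that may depend on the instance. It is $\infty$ if there is no such $m$.

An *averaging scheme* is a method of the form (1)–(2), where $\{\alpha_k\}$ is a bounded positive sequence and the $c_{k,i}$ are real numbers. Both are deterministic, and both may depend on $\gamma$ and $L$. This covers the last iterate, as well as uniform, tail, polynomial and exponential averaging, and extrapolation with negative weights.

## 4 Main Result

For $R\ge1$, define
$$\theta(R)=\min\left\{\gamma,\ 1-\sqrt{\frac{1-\gamma^2}{R}}\right\},\qquad \rho(R)=2-\theta(R)-\frac{\gamma^2}{\theta(R)},\qquad m^*(R)=1+\frac{2(L-1)}{\rho(R)}.$$
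Let $\bar R=(1+\gamma)/(1-\gamma)$. The function $\rho$ increases strictly from $\rho(1)=0$ to $\rho(\bar R)=2(1-\gamma)$, and it is constant afterwards.

**Theorem 4.1.**

**(a)** Let $1\le R<\infty$. Every averaging scheme with variance ratio at most $R$ has tail exponent at least $m^*(R)$. This holds even if both quantities are computed only over affine instances in the Euclidean plane.

**(b)** Let $1<R<\bar R$, $\theta=\theta(R)$ and $\rho=\rho(R)$. The scheme
$$\alpha_k=\min\left\{1,\frac1{\rho(k+1)}\right\},\qquad y_k=\nu x_k+\frac{1-\nu}{k}\sum_{i<k}x_i,\qquad \nu=\frac{\rho}{1-\theta},\tag{4}$$
has variance ratio $R$, and it satisfies (3) with $m=m^*(R)$ on every instance.

The proof is in Appendices A.2 and A.3. For $R\ge\bar R$, the bound in (a) is approached by letting the parameter in (b) increase to $\bar R$. Thus $m^*$ is the whole frontier. Taking $R=1$ gives the following.

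**Corollary 4.2.** No averaging scheme is both efficient and sub-Weibull.

### 4.1 Shape of the Frontier

Near efficiency, the tail exponent is inversely proportional to the excess variance:
$$\lim_{R\downarrow1}\,(R-1)\,m^*(R)=\frac{2(L-1)\big(1-\sqrt{1-\gamma^2}\big)}{1-\gamma^2}.$$
At the other end, no finite loss of efficiency gives an exponent below $(L-\gamma)/(1-\gamma)$.

For example, take $\gamma=0.8$ and $L=1.2$. The ratios $R=1.01$, $1.44$ and $9$ give exponents of about $46$, $2.8$ and $2$.

The weight $\nu$ on the last iterate tends to $0$ as $R\downarrow1$, so (4) approaches uniform averaging. It tends to $2$ as $R\uparrow\bar R$, so (4) then extrapolates away from the average.

### 4.2 The Step Sizes that Efficiency Requires

The main step of the lower bound concerns only additive noise.

**Proposition 4.3.** Suppose that an averaging scheme has variance ratio at most $R\in[1,\infty)$. For every $\rho>\rho(R)$, there exists $c>0$ such that
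$$\prod_{i<k}\big(1+(L-1)\alpha_i\big)\ge c\,k^{(L-1)/\rho}\qquad\text{for all }k\ge1 .$$
In particular, $\liminf_k\sum_{i<k}\alpha_i/\log k\ge1/\rho(R)$.

The proof is in Appendix A.1. The product is the factor by which $k$ expansive samples multiply the error, and this is what links variance to tails. The proposition also shows that no other weights give a smaller variance ratio for the step sizes in (4).

## 5 Beyond Averaging Schemes

### 5.1 Restarted Averaging

The expansion in Proposition 4.3 accumulates over the whole run. A restart erases it, but the lost accuracy must then be recovered with few samples and little expansion.

The following method runs in epochs $j=1,2,\dots$. Let $n_j=2^j$ and
$$H_j=\left\lceil\frac{\log n_j}{2\log(1/\gamma)}\right\rceil,\qquad b_j=\left\lceil n_j\,j^{-5/4}\right\rceil,\qquad \eta_j=\frac{j^{3/4}}{n_j}.$$
Epoch $j$ has three phases.

1. **Restart.** Set $x\leftarrow x_0$.
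2. **Warm-up.** Repeat $H_j$ times: replace $x$ by the mean of $F(x,w)$ over $b_j$ fresh samples.
3. **Main phase.** Take $n_j$ steps of (1) with the constant step size $\eta_j$.

After $k$ samples in total, the output $y_k$ is the mean of all points from which a main-phase step has been taken, over all epochs. If there are none, then $y_k=x_0$. The method needs $\gamma$, but no other parameter of the instance.

**Theorem 5.1.** Restarted averaging is efficient. Moreover, let $m>m_{\rm opt}$, $k\ge1$, $\delta\in(0,1)$ and $\ell=\log(e/\delta)$. On every instance, with probability at least $1-\delta$,
$$\|y_k-x^*\|_c^2\le C\left(\frac{\ell}{k}+\frac{\min\{\ell,k\}^{m+1}}{k^2}\right)\le\frac{2C\ell^m}{k}.$$
The constant $C$ depends only on $\gamma$, $L$, $m$, and upper bounds on $\sigma$, $N$ and $\|x_0-x^*\|_c$.

The proof is in Appendix A.4. Since $\log L<L-1$ and $\log(1/\gamma)>1-\gamma$, we have $m_{\rm opt}<(L-\gamma)/(1-\gamma)$. So restarted averaging has a lighter tail than every averaging scheme with a finite variance ratio.

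### 5.2 Tightness of the Exponent

The recursion (1) never uses the contraction norm, which is often unknown. We call an estimator *norm-free* if $y_k$ is any function, possibly randomized, of $x_0$ and the complete sample operators $F(\cdot,w_1),\dots,F(\cdot,w_k)$. It may depend on $d$, $k$, $\gamma$ and $L$, but not on $\|\cdot\|_c$ or $\delta$.

**Theorem 5.2.** Suppose that a norm-free estimator satisfies (3), with a constant $C_d\ge1$, on all $d$-dimensional affine instances with $\sigma\le1$ and $\|x_0-x^*\|_c\le1$, for every $d$. If $\log C_d=o(d)$, then $m\ge m_{\rm opt}$.

The proof is in Appendix A.5. The theorem allows any polynomial dependence on the dimension, while Theorem 5.1 has none. Some restriction on the estimator is needed: a user who knows the norm can project onto the unit ball around $x_0$, which makes the noise bounded.

## 6 Application to Reinforcement Learning

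Temporal difference (TD) learning with linear function approximation and i.i.d. samples solves $\bar Ax=\bar b$ from bounded unbiased observations $(A(w),b(w))$. Suppose that $-\bar A$ is Hurwitz. This holds for off-policy TD$(n)$ with large enough $n$, which is the setting of [10, Section 6.3].

Let $P\succ0$ solve $\bar A^\top P+P\bar A=I$. Set $\|x\|_c^2=x^\top Px$ and $F(x,w)=x+s\,(b(w)-A(w)x)$. Then
$$\|(I-s\bar A)x\|_c^2=\|x\|_c^2-s\|x\|_2^2+s^2\|\bar Ax\|_c^2 .$$
Hence, for small $s>0$, Assumption 3.1 holds with $N=0$ and some $\gamma<1<L$. The norm depends on the unknown matrix $\bar A$. Theorem 5.1 gives the following.

**Corollary 6.1.** For such $s$ and $\gamma$, TD learning with restarted averaging has asymptotic mean-square error $V_*/k$. For every $m>m_{\rm opt}$, there exists $C$ such that, for all $k\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\|y_k-x^*\|_2^2\le C\,\frac{\log(e/\delta)}{k}+C\,\frac{\log^{m+1}(e/\delta)}{k^2}.$$

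For uniform averaging, the higher order term obtained in [10] is of order $k^{-5/4}\delta^{-1/2}$.

## 7 Conclusion

For a single run of SA with deterministic weights, efficiency and light tails are incompatible, and $m^*(R)$ is the exact trade-off between them. With restarts, efficiency costs nothing in the tail exponent, and $m_{\rm opt}$ is the limit for all norm-free estimators. Our results concern i.i.d. noise and weighted 2-norms. We leave open the frontier for Markovian noise and general norms, and whether an efficient method can satisfy (3) at the endpoint $m=m_{\rm opt}$ with a dimension-free constant.

## References

[1] S. Agrawal, S. T. Maguluri and M. Zubeldia. Concentration of general stochastic approximation under heavy-tailed Markovian noise. arXiv:2605.20999, 2026.

[2] S. Chandak. Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach. arXiv:2607.17595, 2026.

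[3] Z. Chen, S. T. Maguluri and M. Zubeldia. Concentration of contractive stochastic approximation: Additive and multiplicative noise. *Annals of Applied Probability*, 2025.

[4] L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 2016.

[5] J. Dippon and J. Renz. Weighted means in stochastic approximation of minima. *SIAM Journal on Control and Optimization*, 1997.

[6] A. Durmus, E. Moulines, A. Naumov and S. Samsonov. Finite-time high-probability bounds for Polyak–Ruppert averaged iterates of linear stochastic approximation. arXiv:2207.04475, 2022.

[7] D. Huang, J. Niles-Weed, J. A. Tropp and R. Ward. Matrix concentration for products. *Foundations of Computational Mathematics*, 2022.

[8] S. A. Kassam and H. V. Poor. Robust techniques for signal processing: A survey. *Proceedings of the IEEE*, 1985.

[9] M. Kearns and S. Singh. Finite-sample convergence rates for Q-learning and indirect algorithms. *Advances in Neural Information Processing Systems 11*, 1999.

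[10] S. Khodadadian and M. Zubeldia. A general-purpose theorem for high-probability bounds of stochastic approximation with Polyak averaging. arXiv preprint, May 2025.

[11] W. Mou, C. J. Li, M. J. Wainwright, P. L. Bartlett and M. I. Jordan. On linear stochastic approximation: Fine-grained Polyak–Ruppert and non-asymptotic concentration. *COLT*, 2020.

[12] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 1992.

[13] D. Ruppert. Efficient estimations from a slowly convergent Robbins–Monro process. Technical report, Cornell University, 1988.

[14] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

## Appendix A: Proofs of Main Results

We drop the subscript from $\|\cdot\|_c$, and write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The positive constants $c,C$ may change from line to line. They never depend on time indices, on $p$ or on $\delta$.

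### A.1 Proof of Proposition 4.3

Define the clock
$$t_k=\frac1{L-1}\sum_{i<k}\log\big(1+(L-1)\alpha_i\big).$$
Since the step sizes are bounded,
$$c\,\alpha_i\le t_{i+1}-t_i\le\alpha_i,\qquad |t_{i+1}-t_i-\alpha_i|\le C\alpha_i^2.\tag{5}$$
We will show that $\sum_ie^{-\rho t_i}<\infty$. As $t_i$ is increasing, this gives $ke^{-\rho t_k}\le C$, which is the claim.

**Step 1: What the variance ratio says about the weights.** Identify $\mathbb R^2$ with $\mathbb C$, and let $|z|\le\gamma$. By linearity, there are coefficients $B_k(z)$ and $g_{k,i}(z)$ such that every solution of
$$u_{i+1}=u_i+\alpha_i\big(h_i-(1-z)u_i\big)\tag{6}$$
satisfies
$$\sum_{i\le k}c_{k,i}u_i=B_k(z)u_0+\sum_{i<k}g_{k,i}(z)h_i.\tag{7}$$
Consider the instance $F(x,w)=zx+w$, with $x_0=1$ and $w$ uniform on $\{-1,1\}$. It has $x^*=0$ and $V_*=|1-z|^{-2}$. Its iterates solve (6) with $h_i=w_{i+1}$. Therefore
$$\limsup_{k\to\infty}\ k\Big(|B_k(z)|^2+\sum_{i<k}|g_{k,i}(z)|^2\Big)\le\frac{R}{|1-z|^2}.\tag{8}$$

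**Step 2: Eliminating the weights.** We test (8) at several values of $z$, against paths whose sum is constant.

**Lemma A.1.** Let $z_j$ be finitely many points with $|z_j|\le\gamma$, and let $\omega_j>0$ satisfy $\sum_j\omega_j|1-z_j|^{-2}\le1$. Let $\psi_j:[0,\infty)\to\mathbb C$ be twice continuously differentiable, with
$$\sum_j\psi_j\equiv1,\qquad |\psi_j(\tau)|+|\psi_j'(\tau)|+|\psi_j''(\tau)|\le Ce^{\kappa\tau/2}$$
for some $\kappa\in(0,\rho)$. Set $K=\sum_j|(1-z_j)\psi_j-\psi_j'|^2/\omega_j$. If
$$R\rho\int_0^\infty K(\tau)e^{-\rho\tau}\,d\tau<1,\tag{9}$$
then $\sum_ie^{-\rho t_i}<\infty$.

*Proof.* Choose $R'>R$ for which (9) still holds. Fix $k$ and any $T\ge t_k$, and put $u_i^j=\psi_j(T-t_i)$ for $i\le k$. This sequence solves (6) with $z=z_j$ and
$$h_i^j=(1-z_j)u_i^j+\frac{u_{i+1}^j-u_i^j}{\alpha_i}=\big((1-z_j)\psi_j-\psi_j'\big)(T-t_i)+O\big(\alpha_ie^{\kappa(T-t_i)/2}\big).$$
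The last equality follows from Taylor's theorem and (5). By (5), we also have
$$\sum_i\alpha_ie^{-\kappa t_i}\le C\int_0^\infty e^{-\kappa t}\,dt<\infty.$$
Hence
$$\sum_j\frac1{\omega_j}\Big(|u_0^j|^2+\sum_{i<k}|h_i^j|^2\Big)\le\sum_{i<k}K(T-t_i)+Ce^{\kappa T}.$$

Now sum (7) over $j$. Both $\sum_ju_i^j$ and $\sum_ic_{k,i}$ equal one, so
$$1=\sum_j\Big(B_k(z_j)u_0^j+\sum_{i<k}g_{k,i}(z_j)h_i^j\Big).$$
Apply the Cauchy–Schwarz inequality with weights $\omega_j$, and then (8). There exists $k_0$, independent of $T$, such that for $k\ge k_0$,
$$1\le\frac{R'}{k}\Big(\sum_{i<k}K(T-t_i)+Ce^{\kappa T}\Big).$$
Each quantity $1-R'K(T-t_i)$ is at most one. We may therefore enlarge $C$ to include the term $i=k$ and the cases $k<k_0$. This gives
$$\sum_{i\le k}\big(1-R'K(T-t_i)\big)\le Ce^{\kappa T}\qquad\text{for all }k\ge0,\ T\ge t_k.$$

Fix $n$. For each $T\ge0$, apply this inequality with the largest $k\le n$ such that $t_k\le T$:
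$$\sum_{i\le n}\mathbf 1_{\{t_i\le T\}}\big(1-R'K(T-t_i)\big)\le Ce^{\kappa T}.$$
Multiplying by $e^{-\rho T}$ and integrating over $T\ge0$, we obtain
$$\Big(\frac1\rho-R'\int_0^\infty K(\tau)e^{-\rho\tau}\,d\tau\Big)\sum_{i\le n}e^{-\rho t_i}\le\frac{C}{\rho-\kappa}.$$
The first factor is positive, and $C$ does not depend on $n$. ∎

**Step 3: The paths when $R<\bar R$.** It is enough to treat $\rho\in(\rho(R),2(1-\gamma))$. Write $\rho=2-\theta-\gamma^2/\theta$ with $\theta\in(\theta(R),\gamma)$. Then
$$R(1-\theta)^2<1-\gamma^2.\tag{10}$$
On the circle $|z|=\gamma$, we have the factorization
$$\theta\,(2-\rho-z-\bar z)=|z-\theta|^2.\tag{11}$$
Let $\langle\cdot\rangle$ denote the uniform average over this circle, and let primes denote derivatives in $\tau$. Define
$$\varphi(\tau,z)=\int_0^\tau e^{(\rho-1+\bar z)t}\,dt,\qquad \psi(\tau,z)=\frac{1-\theta}{z-\theta}\left(\frac z{1-z}+\theta\varphi(\tau,z)\right).$$
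Since $\rho-1+\gamma<\rho/2$, the functions $\varphi$, $\psi$, $\psi'$ and $\psi''$ are $O(e^{\kappa\tau/2})$ for some $\kappa\in(0,\rho)$, uniformly on the circle.

We first check that $\langle\psi\rangle\equiv1$. The average of the first term of $\psi$ is
$$\frac1{2\pi i}\oint_{|z|=\gamma}\frac{(1-\theta)\,dz}{(z-\theta)(1-z)}=1.$$
On the circle, $\varphi/(z-\theta)=\bar z\varphi/(\gamma^2-\theta\bar z)$. The right side is analytic in $\bar z$ on the closed disc, and it vanishes at the origin. So the second term has average zero. For the same reason, $\langle\bar z\varphi\rangle=0$.

Next, $\varphi'=1+(\rho-1+\bar z)\varphi$. Together with (11), this gives
$$h:=(1-z)\psi-\psi'=(1-\theta)\big(1+(\bar z-\theta)\varphi\big)$$
and
$$\theta\,(|\varphi|^2)'=2\theta\operatorname{Re}\varphi+\theta\rho|\varphi|^2-|z-\theta|^2|\varphi|^2 .$$
Expanding $|h|^2$ and substituting the last identity, we get
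$$\frac{|h|^2}{(1-\theta)^2}=1+2\operatorname{Re}(\bar z\varphi)-\theta e^{\rho\tau}\big(e^{-\rho\tau}|\varphi|^2\big)'.$$
The function $e^{-\rho\tau}|\varphi|^2$ vanishes at $\tau=0$ and as $\tau\to\infty$. Hence
$$\rho\int_0^\infty\langle|h|^2\rangle\,e^{-\rho\tau}\,d\tau=(1-\theta)^2.\tag{12}$$

It remains to pass to finitely many points. Let $z_1,\dots,z_M$ be equally spaced on the circle, and let $\langle\cdot\rangle_M$ be the average over them. Take
$$\psi_j=\frac{\psi(\cdot,z_j)+1-\langle\psi\rangle_M}{M},\qquad \omega_j=\frac1{M\,\langle|1-z|^{-2}\rangle_M}.$$
These satisfy the conditions of Lemma A.1 that precede (9). As $M\to\infty$, for each $\tau$,
$$\langle\psi\rangle_M\to1,\qquad \langle\psi'\rangle_M\to0,\qquad \langle|1-z|^{-2}\rangle_M\to\frac1{1-\gamma^2}.$$
So $K$ converges pointwise to $\langle|h|^2\rangle/(1-\gamma^2)$, and $K\le Ce^{\kappa\tau}$ uniformly in $M$. By dominated convergence and (12), the left side of (9) tends to $R(1-\theta)^2/(1-\gamma^2)$. By (10), condition (9) holds for large $M$.

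**Step 4: The paths when $R\ge\bar R$.** Now $\rho>2(1-\gamma)$, so the interval $\mathcal I=(1-\gamma,\min\{1,\rho/2\})$ is not empty. The functions $e^{\lambda\tau}$, $\lambda\in\mathcal I$, span a dense subspace of $L^2(e^{-\rho\tau}d\tau)$. Indeed, suppose that $f$ is orthogonal to all of them. Then $\int_0^\infty f(\tau)e^{(\lambda-\rho)\tau}d\tau$ is analytic on $\operatorname{Re}\lambda<\rho/2$ and vanishes on $\mathcal I$. Uniqueness of the Laplace transform gives $f=0$.

Choose finitely many $\lambda_j\in\mathcal I$ and $a_j\in\mathbb R$, $j\ge1$, such that
$$\int_0^\infty\Big|1-\sum_ja_je^{\lambda_j\tau}\Big|^2e^{-\rho\tau}\,d\tau<\frac1{2R\rho}.$$
For $j\ge1$, let $z_j=1-\lambda_j$ and $\psi_j=a_je^{\lambda_j\tau}/(1-\lambda_j)$. Let $z_0=0$ and $\psi_0=1-\sum_{j\ge1}\psi_j$. Take $\omega_0=1/2$, and take the other $\omega_j$ small enough to meet the constraint. Only $j=0$ contributes to $K$, and $K=2|1-\sum_ja_je^{\lambda_j\tau}|^2$. Thus Lemma A.1 applies with $\kappa=2\max_j\lambda_j$. ∎

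### A.2 Proof of Theorem 4.1(a)

Signed weights could cancel a growing trajectory. To prevent this, we let one coordinate grow, and then feed it into a second coordinate as a constant input.

Let $q=\sqrt{L^2-1}$ and $Q=\begin{pmatrix}1&0\\q&0\end{pmatrix}$, so that $\|Q\|_2=L$. In the Euclidean plane, take $F(x,w)=wx$, with $w$ uniform on $\{LI,-LI,Q,-Q\}$, and $x_0=(1,0)$. This is an instance with $\bar F=0$ and $x^*=0$.

The sequences $u_i\equiv1$ and $h_i\equiv1$ solve (6) with $z=0$. So (7) gives $B_k(0)+\sum_{i<k}g_{k,i}(0)=1$. Let $n=\lfloor k/(8R)\rfloor$. By (8) and Cauchy–Schwarz, $|B_k(0)+\sum_{i<n}g_{k,i}(0)|\le1/2$ for large $k$. Hence
$$\Big|\sum_{n\le i<k}g_{k,i}(0)\Big|\ge\frac12 .$$

Consider the event that $w_1=\dots=w_n=LI$ and $w_{n+1}=\dots=w_k=Q$. It has probability $4^{-k}$. On this event, the first coordinate of $x_i$ equals
$$X=\prod_{l<n}\big(1+(L-1)\alpha_l\big)\qquad\text{for } n\le i\le k.$$
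The second coordinate solves (6) with $z=0$, $u_0=0$ and $h_i=qX\mathbf 1_{\{i\ge n\}}$. By (7) and Proposition 4.3, for every $\rho>\rho(R)$ and all large $k$,
$$\|y_k\|\ge qX/2\ge c\,k^{(L-1)/\rho}.$$

If (3) holds, then taking $\delta=4^{-k}/2$ gives $k^{2(L-1)/\rho}\le Ck^{m-1}$ for all large $k$. Thus $m\ge1+2(L-1)/\rho$, and we let $\rho\downarrow\rho(R)$. Every instance used here and in Appendix A.1 is affine and planar. ∎

### A.3 Proof of Theorem 4.1(b)

Let $a=1/\rho$, $\mu=2a(1-\gamma)>1$, $m=1+2a(L-1)$ and $e_k=x_k-x^*$.

**The tail.** Fix $p\ge2$ and let $k_0=\lceil p\rceil$. By (18) in Lemma B.2, $\|e_k\|^2\le C(k+1)^{m-1}$ on every sample path. For $k\le k_0$, this is at most $Cp^m/(k+1)$. For $k\ge k_0$, inequality (19) gives
$$\|e_{k+1}\|_{L^p}^2\le\exp\big(-2(1-\gamma)\alpha_k+9L^2p\alpha_k^2\big)\|e_k\|_{L^p}^2+2\sigma^2p\alpha_k^2 .$$
Since $p\sum_{k\ge k_0}\alpha_k^2\le C$ and $\mu>1$, iterating yields
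$$\|e_k\|_{L^p}^2\le C\Big(\frac{k_0}k\Big)^{\mu}k_0^{m-1}+Cp\sum_{i=k_0}^{k}\frac1{i^2}\Big(\frac ik\Big)^{\mu}\le\frac{Cp^m}{k+1}.\tag{13}$$
Minkowski's inequality then gives $\|y_k-x^*\|_{L^p}^2\le Cp^m/k$. Finally, $\mathbb P(\|Y\|>e\|Y\|_{L^p})\le e^{-p}$ for any $Y$. Taking $p=\max\{2,\log(e/\delta)\}$ proves (3).

**Linearization.** Let $\Lambda=I-J$. The recursion (1) can be written as
$$e_{k+1}=e_k+\alpha_k\big(-\Lambda e_k+\varepsilon_{k+1}+\zeta_{k+1}+r_k\big),\tag{14}$$
where
$$r_k=\bar F(x_k)-x^*-Je_k,\qquad \zeta_{k+1}=F(x_k,w_{k+1})-\bar F(x_k)-\varepsilon_{k+1}.$$
We have $\|r_k\|\le N\|e_k\|^2$. The $\zeta_{k+1}$ are martingale differences, with $\|\zeta_{k+1}\|\le2L\|e_k\|$.

Define $\tilde e_0=0$ and
$$\tilde e_{k+1}=\tilde e_k+\frac a{k+1}\big(\varepsilon_{k+1}-\Lambda\tilde e_k\big).\tag{15}$$
The transition matrix of (15) from time $i\ge1$ to time $k$ has norm at most $C(i/k)^{\mu/2}$. The step sizes in (14) and (15) agree after finitely many steps. Using (13) with $p=4$, we obtain
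$$\|e_k-\tilde e_k\|_{L^2}\le Ck^{-\mu/2}+C\sum_{i=1}^k\frac{(i/k)^{\mu/2}}{i^2}+C\Big(\sum_{i=1}^k\frac{(i/k)^\mu}{i^3}\Big)^{1/2}=o(k^{-1/2}).$$
Let $\bar e_k=k^{-1}\sum_{i<k}\tilde e_i$ and $u_k=\tilde e_k-\bar e_k$. Then $y_k-x^*=\bar e_k+\nu u_k+o(k^{-1/2})$ in $L^2$.

**The variance.** Let $\bar\varepsilon_k=k^{-1}\sum_{i=1}^k\varepsilon_i$. Multiplying (15) by $k+1$ and summing gives
$$\Lambda\bar e_k+\rho u_k=\bar\varepsilon_k.\tag{16}$$
Since $\bar e_{k+1}=\bar e_k+u_k/(k+1)$, it follows that for $k\ge1$,
$$u_{k+1}=u_k+\frac a{k+1}\big((\varepsilon_{k+1}-\bar\varepsilon_k)-\Lambda u_k\big).$$
This is (15) with the inputs $\varepsilon_{k+1}-\bar\varepsilon_k$. These inputs are mutually uncorrelated, and they have covariance $(1+1/k)\operatorname{Cov}(\varepsilon_1)$. Each is also uncorrelated with $\bar\varepsilon_n$ for $n>k$. The initial value $u_1$ contributes $O(k^{-\mu/2})$ to $u_k$. Hence
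$$\mathbb E\|u_k\|^2=\mathbb E\|\tilde e_k\|^2+o(1/k),\qquad \mathbb E[u_k\bar\varepsilon_k^\top]=o(1/k).\tag{17}$$

Put $s_k=\Lambda^{-1}\bar\varepsilon_k$ and $v_k=\Lambda^{-1}u_k$, so that $\mathbb E\|s_k\|^2=V_*/k$. By (16) and the identity $\rho=\nu(1-\theta)$,
$$\tilde e_k=s_k+(\Lambda-\rho I)v_k,\qquad \bar e_k+\nu u_k=s_k+\nu(\theta I-J)v_k .$$
The first identity and (17) give
$$\mathbb E\big[\|\Lambda v_k\|^2-\|(\Lambda-\rho I)v_k\|^2\big]=V_*/k+o(1/k).$$
Let $(\cdot,\cdot)$ be the inner product of the contraction norm. Since $\|J\|\le\gamma$ and $\theta^2+\gamma^2=\theta(2-\rho)$, every vector $v$ satisfies
$$\|(\theta I-J)v\|^2\le\theta\big[(2-\rho)\|v\|^2-2(v,Jv)\big]=\frac\theta\rho\big[\|\Lambda v\|^2-\|(\Lambda-\rho I)v\|^2\big].$$
Combining these facts with (17), we get
$$\limsup_k k\,\mathbb E\|y_k-x^*\|^2\le\Big(1+\frac{\nu^2\theta}\rho\Big)V_*=\frac{(1-\theta)^2+\rho\theta}{(1-\theta)^2}V_*=\frac{1-\gamma^2}{(1-\theta)^2}V_*=RV_* .$$
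The variance ratio cannot be smaller than $R$, by part (a) and the strict monotonicity of $m^*$ on $[1,\bar R]$. ∎

### A.4 Proof of Theorem 5.1

In this proof, constants depend only on the quantities listed in the theorem.

Let $k'$ be the number of main-phase steps among the first $k$ samples. Since $H_jb_j=o(n_j)$, we have $k'/k\to1$. The finitely many $k$ with $k'=0$ are covered by enlarging $C$. Every epoch that has started satisfies $n_j\le2k$.

Write
$$k'(y_k-x^*)=\Lambda^{-1}S+\sum_jZ_j,\qquad Z_j=\sum_{i<l}\big(e_i-\Lambda^{-1}\varepsilon_{i+1}\big).$$
Here $S$ is the sum of the $k'$ main-phase noises $\varepsilon$. In $Z_j$, the index $i$ counts the $l\le n_j$ main-phase steps taken so far in epoch $j$. We have $\|\Lambda^{-1}\|\le1/(1-\gamma)$, and Lemma B.1 gives $\|S\|_{L^p}\le\sigma\sqrt{pk}$ for $p\ge2$.

**A bound on every sample path.** By (18), each iterate of epoch $j$ has error at most
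$$CL^{H_j}e^{(L-1)j^{3/4}}\le Cn_j^{(m_{\rm opt}-1)/2}e^{(L-1)j^{3/4}}.$$
Since $m>m_{\rm opt}$ and $n_j=2^j$, this implies
$$\|Z_j\|\le Cj^{-2}\big(n_j/j^3\big)^{(m+1)/2}.$$
So the epochs with $n_j/j^3<p$ contribute at most $C\min\{p,k\}^{(m+1)/2}$ in total.

**The remaining epochs.** Suppose that $2\le p\le n_j/j^3$. We claim that
$$\|Z_j\|_{L^p}\le C\sqrt{pn_j}\;j^{-1/8}.$$
By the previous bound, we may assume that $j$ exceeds a constant. We apply (19) with moment order $2p$ to $U=\|e\|_{L^{2p}}^2$. Note that $p/b_j\le j^{-7/4}$ and $p\eta_j\le j^{-9/4}$.

A warm-up step maps $U$ to at most $(\gamma^2+16L^2j^{-7/4})U+4\sigma^2p/b_j$. We have $\gamma^{2H_j}\le1/n_j$ and $H_j\le Cj$. So at the end of the warm-up,
$$U\le \frac C{n_j}+\frac{Cp}{b_j}\le \frac{Cp\,j^{5/4}}{n_j} .$$
A main-phase step maps $U$ to at most $(1-(1-\gamma)\eta_j/2)U+4\sigma^2p\eta_j^2$. Since $\eta_j\le j^{5/4}/n_j$, the bound $U\le Cpj^{5/4}/n_j$ holds throughout the main phase.

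Summing (14) with the constant step size $\eta_j$ gives
$$\Lambda Z_j=\frac{e_0-e_l}{\eta_j}+\sum_{i<l}\zeta_{i+1}+\sum_{i<l}r_i .$$
We bound the $L^p$ norms of the three terms, using $p\le n_j/j^3$.

- The first is at most $C\sqrt{pj^{5/4}/n_j}\,/\eta_j=C\sqrt{pn_j}\,j^{-1/8}$.
- By Lemma B.1, the second is at most $C\sqrt{pn_j}\sqrt{pj^{5/4}/n_j}\le C\sqrt{pn_j}\,j^{-7/8}$.
- Since $\|r_i\|_{L^p}\le N\|e_i\|_{L^{2p}}^2$, the third is at most $Cpj^{5/4}\le C\sqrt{pn_j}\,j^{-1/4}$.

This proves the claim.

**Putting the bounds together.** Summing over the epochs gives
$$\|y_k-x^*\|_{L^p}\le C\sqrt{\frac pk}+C\,\frac{\min\{p,k\}^{(m+1)/2}}k .$$
Markov's inequality with $p=\max\{2,\ell\}$ gives the stated bound.

For $p=2$, the claim applies to all but finitely many epochs, so $\sum_j\|Z_j\|_{L^2}=o(\sqrt k)$. Since $\mathbb E\|\Lambda^{-1}S\|^2=k'V_*$, we conclude that $k\,\mathbb E\|y_k-x^*\|^2\to V_*$. ∎

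### A.5 Proof of Theorem 5.2

We may assume that $m\ge1$. Fix $d\ge2$ and $x_0=0$. Let $\mathbf e_1$ be the first basis vector, and let $D$ be the shift
$$D\big(x^{(1)},\dots,x^{(d)}\big)=\big(0,x^{(1)},\dots,x^{(d-1)}\big).$$
Set $\beta=\min\{\sqrt{1-\gamma^2},1/L\}$ and
$$F(x,w)=wLDx+\beta\mathbf e_1 .$$
We use this operator in two instances.

*Instance A.* Here $w\equiv1$, and the norm is
$$\|x\|_A^2=\sum_{i=1}^d(\gamma/L)^{2(i-1)}\big(x^{(i)}\big)^2 .$$
The map $LD$ is a $\gamma$-contraction in this norm. The fixed point has coordinates $\beta L^{i-1}$, so $\|x^*\|_A\le\beta/\sqrt{1-\gamma^2}\le1$. The noise is zero.

*Instance B.* Here $w$ is uniform on $\{-1,1\}$, and the norm is Euclidean. Then $\bar F$ is constant, $x^*=\beta\mathbf e_1$, and $\sigma=L\beta\le1$.

Let $k=\lceil2^{m+2}C_d\,\beta^{-2}\gamma^{-2(d-1)}\rceil$. Apply (3) to instance A with $\delta=1/2$. With probability at least $1/2$, we get $\|y_k-x^*\|_A\le\beta\gamma^{d-1}/2$. Looking at the last coordinate, this implies
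$$y_k^{(d)}\ge\beta L^{d-1}/2 .$$

In instance B, all $k$ samples equal $1$ with probability $2^{-k}$. On this event, the estimator receives the same input as in instance A. So in instance B, with probability at least $2^{-k-1}$,
$$\|y_k-x^*\|_2\ge\beta L^{d-1}/2 .$$
Applying (3) with $\delta=2^{-k-2}$ gives
$$\frac{\beta^2L^{2(d-1)}}4\le C_d\,\frac{(k+3)^m}{k}.$$
We have $\log k=2d\log(1/\gamma)+o(d)$. Taking logarithms, dividing by $2d$ and letting $d\to\infty$, we obtain $\log L\le(m-1)\log(1/\gamma)$. ∎

## Appendix B: Technical Lemmas

The first lemma is the case of column vectors in [7, Proposition 4.3].

**Lemma B.1.** Let $p\ge2$, and let $X,Y$ be random vectors in a Euclidean space with $\mathbb E[Y\mid X]=0$. Then
$$\|X+Y\|_{L^p}^2\le\|X\|_{L^p}^2+(p-1)\|Y\|_{L^p}^2 .$$
In particular, martingale differences $Y_i$ satisfy $\|\sum_iY_i\|_{L^p}^2\le(p-1)\sum_i\|Y_i\|_{L^p}^2$.

**Lemma B.2.** Let $\alpha\in(0,1]$, let $x$ be independent of the samples $w_1,\dots,w_b$, and set
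$$x^+=(1-\alpha)x+\frac\alpha b\sum_{i=1}^bF(x,w_i).$$
Write $e=x-x^*$ and $e^+=x^+-x^*$. Then, for every $p\ge2$,
$$\|e^+\|+\frac\sigma{L-1}\le\big(1+(L-1)\alpha\big)\Big(\|e\|+\frac\sigma{L-1}\Big),\tag{18}$$
$$\|e^+\|_{L^p}^2\le\big(1-(1-\gamma)\alpha\big)^2\|e\|_{L^p}^2+\frac{p\alpha^2}b\big(2\sigma^2+8L^2\|e\|_{L^p}^2\big).\tag{19}$$

*Proof.* Inequality (18) follows from $\|F(x,w)-x^*\|\le L\|e\|+\sigma$. For (19), write
$$e^+=\big[(1-\alpha)e+\alpha(\bar F(x)-x^*)\big]+\frac\alpha b\sum_{i=1}^b\big(F(x,w_i)-\bar F(x)\big).$$
The bracket has norm at most $(1-(1-\gamma)\alpha)\|e\|$. The summands are martingale differences, each of norm at most $\sigma+2L\|e\|$. Applying Lemma B.1 once for each summand gives (19). ∎
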